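# An Asymptotically Exact Solution to Covariance Propagation in Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance propagation estimates the output distribution of a neural network by treating each layer as Gaussian. The usual justification is that wide layers obey a central limit theorem. We show that this justification fails after training. One gradient step can make the propagated variance wrong by an arbitrarily large factor at infinite width, although every pre-activation and the output are asymptotically Gaussian. We then show that one extra variable per layer, the squared length of the centered activation vector, repairs the method. For smooth activations and any fixed depth, the corrected method recovers every mean vector in Euclidean norm and every covariance matrix in operator norm, at the same asymptotic cost. The guarantee holds simultaneously for all networks within bounded nuclear distance of initialization whose neurons interact weakly. These include networks trained by any fixed number of feature-learning gradient steps on arbitrary, polynomially large datasets.

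## 1 INTRODUCTION

This paper gives a sample-free method for propagating uncertainty through trained deep networks and proves that it is exact in the wide limit. The response of a network to input noise determines how far its predictions can be trusted. Moment propagation computes this response from the weights, by passing a mean and a covariance from each layer to the next.

Wright et al. (2024) derived the exact covariance of a layer with Gaussian input. Iterating their formula requires treating every later layer as Gaussian too. They close by asking for a theory of when this approximation applies, and for a better understanding of the effect of activation covariance. The guarantees we know of concern vanishing noise, a single hidden layer, or random weights. Training makes the weights of all layers dependent, and it can align the readout with very small errors in the hidden layers.

We address both questions for trained networks. The Gaussian approximation misrepresents one collective variable in each layer, which we call the *energy*. Its contribution to each covariance entry is small, but a trained readout can add these contributions coherently. Our results are as follows.

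- **A corrected method.** Propagating the energy together with the activations gives vanishing error, uniformly over a class of weights that may depend arbitrarily on the initialization (Theorem 1).
- **A guarantee after training.** Finitely many gradient steps in the feature-learning scaling keep the network in this class (Theorem 2).
- **The need for a correction.** The uncorrected method has a non-vanishing error after a single step, which we compute exactly (Theorem 3).

## 2 RELATED WORK

### 2.1 Uncertainty Propagation

Frey and Hinton (1999) and Gast and Roth (2018) propagate variances. Wu et al. (2019) and Wright et al. (2024) propagate full covariances. Thompson and McCrory (2026) give exact moments for one hidden ReLU layer. Kuang and Lin (2026) derive closed-form layer moments and prove second-order accuracy as the input covariance tends to zero. They also give a width-one network on which the method fails because a hidden unit is far from Gaussian.

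The closest work is Wu et al. (2026). They propagate cumulants up to order $K$ and prove mean squared error $O(n^{-K})$ for the output mean at width $n$, assuming independent Gaussian weights and polynomial activations. Trained networks are left open. Some of their algorithms keep traces of higher cumulant tensors, and our extra statistics are equivalent to traces of the third and fourth cumulants. What is new here is that these traces matter at leading order after training, and that no other correction is needed.

### 2.2 Wide Neural Networks

Random projections of high-dimensional distributions are approximately Gaussian scale mixtures (Diaconis and Freedman, 1984; von Weizsäcker, 1997). This is the intuition behind our correction. A related rank-one term appears in kernel random matrices (El Karoui, 2010). Schröder et al. (2024) conjecture that a linearized recursion gives the covariance of centered deep random features to within $O(1)$ in Frobenius norm. An error of that size does not determine the variance of a trained readout.

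Ba et al. (2022) prove Gaussian equivalence for two-layer features after a small gradient step. Our training scaling is that of Yang and Hu (2021). The proofs use the second-order Poincaré method of Chatterjee (2009), second-order concentration as in Adamczak and Wolff (2015), and the splitting of vectors into sparse and spread parts familiar from Rudelson and Vershynin (2008).

## 3 MOMENT PROPAGATION

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Unless marked otherwise, $\mathbb E$, $\mathrm{Cov}$ and the $L^p$ norms $\|\cdot\|_p$ are taken with the weights fixed. The variable $\xi$ is standard normal, and $\mathbf 1$ is the all-ones vector.

### 3.1 Problem Formulation

The input is $x=z^0\sim\mathcal N(m^0,C^0)$ in $\mathbb R^n$. The network has $L$ hidden layers of width $n$:

$$y^\ell=W^\ell z^{\ell-1}+b^\ell,\qquad z^\ell=g_\ell(y^\ell),\qquad f=v\cdot z^L .$$

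Each $g_\ell$ acts element-wise and is smooth, with bounded derivatives of every positive order. GELU, sigmoid, tanh and softplus all qualify. We want the mean $m^\ell$ and covariance $C^\ell$ of each $z^\ell$, and the law of $f$.

The initial weights $W_0^\ell$ and $v_0$ have independent $\mathcal N(0,1/n)$ entries. Other gains can be absorbed into the activations. Constants $C$ may depend on $L$, the activations, and a fixed parameter $R$, but not on $n$. We write $A\lesssim B$ for $A\le C(\log n)^C B$. An event holds *with overwhelming probability* if it fails with probability $O(n^{-k})$ over the initialization, for every $k$.

*Gaussian covariance propagation* is Algorithm 1 of Wright et al. (2024). It replaces each $y^\ell$ by a Gaussian with the propagated mean and covariance, and computes the first two moments of its image exactly. *Variance propagation* also discards the off-diagonal entries.

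### 3.2 Propagation Across a Layer

Put $u^\ell=z^\ell-m^\ell$ and define the **energy**

$$e^\ell=\frac{|u^\ell|^2-\mathbb E|u^\ell|^2}{\sqrt n}.$$

Let $S^\ell$ be the $(n+1)\times(n+1)$ covariance matrix of $(u^\ell,e^\ell)$. Its upper left block is $C^\ell$.

For scalar functions $P,Q$ and a variance $\sigma^2$, define

$$a(P)=\mathbb EP'(\sigma\xi),\qquad c(P)=\tfrac12\mathbb EP''(\sigma\xi),$$

$$N(P,Q)=\mathrm{Cov}\big(P(\sigma\xi),Q(\sigma\xi)\big)-\sigma^2a(P)a(Q).$$

For a family $P=(P_i)$ with variances $(\sigma_i^2)$, these symbols denote vectors.

The method is motivated as follows. For fixed $u$, a random row $w_i$ makes $t_i=w_i\cdot u$ Gaussian with variance $|u|^2/n$. As the input varies, this variance fluctuates by $e/\sqrt n$, equally for all neurons. This suggests writing

$$P_i(t_i)-\mathbb EP_i(t_i)=a(P_i)\,t_i+\frac{c(P_i)}{\sqrt n}\,e+r_i^P \tag{1}$$

and treating the residuals $r_i^P$ as uncorrelated across neurons and with $(t,e)$.

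Given vectors $\mu$ and $\sigma^2$, set

$$M_i(\mu,\sigma^2)=\mathbb Eg(\mu_i+\sigma_i\xi),\qquad G_i(t)=g(\mu_i+t)-M_i,\qquad H_i=G_i^2 .$$

Applying (1) to $G$ gives the next activations, and applying it to $H$ gives the next energy. If $T$ is the covariance of $(t,e)$, the resulting covariance is

$$\mathcal A(\mu,\sigma^2,T)=BTB^\top+D, \tag{2}$$

where

$$B=\begin{pmatrix}\operatorname{diag}a(G)&c(G)/\sqrt n\\ a(H)^\top/\sqrt n&\mathbf 1\cdot c(H)/n\end{pmatrix},\qquad
D=\begin{pmatrix}\operatorname{diag}N(G,G)&N(G,H)/\sqrt n\\ N(G,H)^\top/\sqrt n&\mathbf 1\cdot N(H,H)/n\end{pmatrix}.$$

The matrix $D$ is the covariance that the residuals would contribute for independent Gaussian neurons, so it is positive semidefinite.

### 3.3 Propagation Across a Network

**Algorithm 1** (Energy-corrected propagation)

1. Set $\hat m^0=m^0$ and $\hat S^0=\operatorname{diag}\big(C^0,\,2\|C^0\|_F^2/n\big)$.
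2. For $\ell=1,\dots,L$:
   - $\hat\mu\leftarrow W^\ell\hat m^{\ell-1}+b^\ell$;
   - $\hat T\leftarrow\operatorname{diag}(W^\ell,1)\,\hat S^{\ell-1}\operatorname{diag}(W^\ell,1)^\top$, and $\hat\sigma_i^2\leftarrow\hat T_{ii}$ for $i\le n$;
   - $\hat m^\ell\leftarrow M(\hat\mu,\hat\sigma^2)$ and $\hat S^\ell\leftarrow\mathcal A(\hat\mu,\hat\sigma^2,\hat T)$.
3. With $\hat C^\ell$ the upper left block of $\hat S^\ell$, return $\hat{\mathcal P}=\mathcal N(v\cdot\hat m^L,\;v^\top\hat C^Lv)$.

Each layer costs two matrix products, $O(n^2)$ further operations, and $O(n)$ one-dimensional Gaussian integrals. Only the final weights are used.

Some condition on the weights is unavoidable. Changing one row per layer plants a width-one network, whose output need not be close to Gaussian. The next definition excludes this.

**Definition 1.** Write $x=m^0+(C^0)^{1/2}\omega$ with $\omega$ standard Gaussian, and let $\nabla$ be the gradient in $\omega$. Let $\omega'=\rho\omega+\sqrt{1-\rho^2}\,\omega''$, where $\omega''$ is an independent copy of $\omega$ and $\rho$ is independent and uniform on $[0,1]$. With $y^{L+1}=f$, put

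$$I_1=\max_{1\le k<\ell\le L+1}\max_{i,j}\left|\frac{\partial y_i^\ell}{\partial z_j^k}(\omega)\right|,\qquad
I_2=\max_{\substack{(\ell,i)\ne(k,j)\\ 1\le k,\ell\le L}}\big|\nabla y_i^\ell(\omega)\cdot\nabla y_j^k(\omega')\big| .$$

The *influence* of the network is $\|I_1+I_2\|_4$.

**Theorem 1.** *Fix $C^0$ with $\|C^0\|\le R$, and fix $\eta\in[n^{-1/2},1]$. With overwhelming probability, the following holds simultaneously for all networks and input means that satisfy*

$$\|W^\ell-W_0^\ell\|_*\le R,\qquad |b^\ell|,|m^0|\le R\sqrt n,\qquad |v|\le R \tag{3}$$

*and have influence at most $\eta$. For every $\ell\le L$,*

$$|\hat m^\ell-m^\ell|+\|\hat S^\ell-S^\ell\|\lesssim\eta^{1/8}.$$

*If $\mathrm{Var}f>0$, then also $d_{TV}(\mathrm{Law}(f),\hat{\mathcal P})\lesssim\eta^{1/8}/\mathrm{Var}f$.*

The proof is in Appendix A. The errors are not divided by the width. The mean vector typically has length of order $\sqrt n$, and the theorem locates it to within $o(1)$ when $\eta$ is polynomially small. It gives the mean and variance of every unit linear readout of every layer, including a readout chosen adversarially.

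### 3.4 Training

Start from $\vartheta=(W_0^1,\dots,W_0^L,v_0)$, with biases fixed at zero. A constant bias can be included by shifting $g_\ell$. Step $k$ of training is

$$\vartheta\leftarrow\vartheta-\sum_{j}\gamma_{kj}\,\nabla_\vartheta\,\lambda_j\big(f(x_j)/\sqrt n\big). \tag{4}$$

There are at most $n^R$ training inputs, with $|x_j|\le R\sqrt n$. Each loss $\lambda_j$ has an $R$-Lipschitz derivative and $|\lambda_j'(0)|\le R$. The step sizes satisfy $\sum_j|\gamma_{kj}|\le R$. All these data are independent of the initialization and otherwise arbitrary.

This covers full-batch and mini-batch descent with squared or logistic loss. It is the feature-learning scaling: one step can move the pre-activations in every layer by order one.

**Theorem 2.** *Train for at most $R$ steps. Let the test distribution $\mathcal N(m^0,C^0)$ be independent of the initialization, with $|m^0|\le R\sqrt n$ and $\|C^0\|\le R$. With overwhelming probability, the trained network has influence $\lesssim n^{-1/2}$, and*

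$$\max_\ell\Big(|\hat m^\ell-m^\ell|+\|\hat S^\ell-S^\ell\|\Big)\lesssim n^{-1/16},\qquad d_{TV}(\mathrm{Law}(f),\hat{\mathcal P})\lesssim\frac{n^{-1/16}}{\mathrm{Var}f}.$$

The proof is in Appendix B.

## 4 ERROR OF THE GAUSSIAN APPROXIMATION

Gaussian covariance propagation implicitly assigns the energy the variance $2\|C^\ell\|_F^2/n$ and makes it uncorrelated with the activations. The following example shows the consequence.

**Theorem 3.** *Let $L=2$, let $g_1$ be odd, and put $H=g_1^2$ and $s^2=\mathbb EH(\xi)$. Take one step (4) of size one on the single input $x_1=0$, with loss $\lambda(y)=(y-\tau)^2/2$. Test on $x\sim\mathcal N(0,I)$. With $\gamma=\tau g_2(0)$, define*

$$V(\nu)=(1+\gamma^2)\,\mathrm{Var}\,g_2(s\xi)+\tfrac14\gamma^2\big(\mathbb Eg_2''(s\xi)\big)^2\,\nu .$$

*As $n\to\infty$, the output variances converge in probability to $V(\nu)$, with $\nu$ as follows.*

| Output variance | $\nu$ |
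|---|---|
| True value, and Algorithm 1 | $\nu_*=\mathrm{Var}H(\xi)+\frac12(\mathbb EH''(\xi))^2$ |
| Gaussian covariance propagation | $\nu_G=2s^4+2(\mathbb Eg_1'(\xi))^4$ |
| Variance propagation | $0$ |

**Corollary 3.1.** *For every $K$, there are activations for which Gaussian covariance propagation underestimates the limiting variance by a factor greater than $K$. For $g_1=\tanh$ and $g_2=\tanh(\cdot+b)$ with $b,\tau\ne0$, it strictly overestimates the limiting variance.*

Both proofs are in Appendix C. In these examples the output and every pre-activation are asymptotically Gaussian, by Lemma 5 below. Checking individual neurons for normality therefore cannot detect the failure.

The discrepancy vanishes at $\gamma=0$, which is consistent with the close agreement that Wright et al. (2024) observe on random networks. For trained networks its size depends on the weights and need not be large.

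## 5 CONCLUSION

Width alone does not justify the Gaussian approximation in a trained network. Under the conditions of Theorem 1, carrying one extra variable per layer restores exactness in the wide limit, and finitely many feature-learning steps preserve those conditions.

The results are asymptotic, and we have not tried to optimize the exponent $1/16$. The proofs need smooth activations and fixed depth, so ReLU and Heaviside networks remain open. Theorem 1 places no limit on the number of training steps, but we have verified its influence condition only when that number is fixed.

## A CORRECTED PROPAGATION, PROOF

We test the residuals in (1) against a unit vector, split into its large and small entries. The influence bound handles the few large entries. For the small entries, we prove a concentration bound strong enough for a union bound over a net of all networks satisfying (3).

We work on the event that $\|W_0^\ell\|\le3$ for all $\ell$, which has overwhelming probability.

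### A.1 Regular Vectors and Nets

For a function $F$ of a standard Gaussian vector and $p\ge2$, we have (Pisier, 1986)

$$\|F-\mathbb EF\|_p\le C\sqrt p\,\big\||\nabla F|\big\|_p. \tag{5}$$

Call a centered random vector $U\in\mathbb R^n$ *regular* if, for all matrices $A$ and all $p$,

$$\big\||AU|\big\|_p\le C_p\|A\|_F,\qquad \|U^\top AU-\mathbb EU^\top AU\|_p\le C_p\|A\|_F .$$

A centered $C$-Lipschitz image of a standard Gaussian vector is regular. To see this, apply (5) to each coordinate of $AU$ and use Minkowski's inequality, then apply (5) to the quadratic form. Hence every $u^\ell$ is regular and $\|S^\ell\|\le C$. An equal mixture of two regular vectors with the same covariance is also regular.

We parametrize networks by $\theta=(\Delta^\ell,\mu^\ell)_{\ell\le L}$, where $\Delta^\ell=W^\ell-W_0^\ell$ and $\mu^\ell=\mathbb Ey^\ell$. Thus

$$t^\ell=(W_0^\ell+\Delta^\ell)u^{\ell-1},\qquad z^\ell=g_\ell(\mu^\ell+t^\ell).$$

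Every $\theta$ describes a network with suitable biases. For fixed $\theta$, its first $\ell$ layers depend only on $W_0^1,\dots,W_0^\ell$. Let $T^\ell$ be the covariance of $(t^\ell,e^{\ell-1})$. We measure distance by $d=\sum_\ell(\|\Delta^\ell-\tilde\Delta^\ell\|_F+|\mu^\ell-\tilde\mu^\ell|)$.

**Lemma 1.** *For each $1\le q\le n$ there is a deterministic set $\Theta_q$ of parameters, with $\|\tilde\Delta^\ell\|_F\le R$ and $\log|\Theta_q|\lesssim qn$, that comes within distance $Cq^{-1/2}$ of every network satisfying (3).*

*If two parameters with $\|\Delta^\ell\|_F\le R$ are at distance $d$, then the following differ by at most $Cd$, for $1\le\ell\le L$:*

- *the vectors $t^\ell$ and $u^\ell$, in $L^4$ of the Euclidean norm;*
- *the energies $e^\ell$ in $L^2$, and the means $m^\ell$ in Euclidean norm;*
- *the matrices $S^\ell$ and $T^\ell$, in Frobenius norm.*

*Proof.* Truncate the singular value decomposition of $\Delta^\ell$ after $q$ terms. The remainder has operator norm at most $R/q$ and nuclear norm at most $R$, so its Frobenius norm is at most $R/\sqrt q$. Also $|\mu^\ell|\le C\sqrt n$. The rank-$q$ matrices and the means in these ranges have $1/n$-nets of logarithmic size $O(qn\log n)$.

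For continuity, induct over the layers using regularity and

$$|t^\ell-\tilde t^\ell|\le|(\Delta^\ell-\tilde\Delta^\ell)u^{\ell-1}|+C|u^{\ell-1}-\tilde u^{\ell-1}|,\qquad |z^\ell-\tilde z^\ell|\le C\big(|\mu^\ell-\tilde\mu^\ell|+|t^\ell-\tilde t^\ell|\big).$$

For the energy, use $\big||u|^2-|\tilde u|^2\big|\le|u-\tilde u||u+\tilde u|$. For the covariances, use $\|\mathrm{Cov}(X,Y)\|_F^2\le\|\mathrm{Cov}\,Y\|\,\mathbb E|X|^2$. ∎

### A.2 Random Rows

Here $w,w_1,\dots,w_n$ are independent $\mathcal N(0,I/n)$ vectors, and $\mathbb E_w$ averages over them.

**Lemma 2.** *Let $F=\sum_iF_i(w_i)$, where $\|\nabla^2F_i\|\le\kappa$ everywhere. For $p\ge2$, with probability at least $1-e^{-p}$,*

$$|F-\mathbb E_wF|\le C\sqrt{p/n}\,\Big(\sum_i\mathbb E_w|\nabla F_i|^2\Big)^{1/2}+C\kappa\,p/n .$$

*Proof.* Apply (5), rescaled, to $F$ and then to the $\kappa$-Lipschitz function $|\nabla F|$. Conclude by Markov's inequality. ∎

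For $|h|\le1$ and $\alpha>0$, write $h=h^\sharp+h^\flat$, where $h^\sharp$ holds the entries of magnitude greater than $\alpha$. Then $\sum_i|h_i^\sharp|\le1/\alpha$ and $\max_i|h_i^\flat|\le\alpha$.

**Lemma 3.** *Let $\mathcal E$ be a family of symmetric matrices, independent of $W_0^\ell$, with $\log|\mathcal E|\lesssim qn$. With overwhelming probability, for all $E\in\mathcal E$ and all $W=W_0^\ell+\Delta$ with $\|\Delta\|_F\le R$,*

$$\Big|\operatorname{diag}(WEW^\top)-\tfrac{\operatorname{tr}E}{n}\mathbf 1\Big|\lesssim\sqrt q\,\|E\| .$$

*Proof.* Removing $\Delta$ changes $WEW^\top$ by at most $C\|E\|$ in Frobenius norm, so assume $\Delta=0$. Test against $h$ in a $1/2$-net of the unit sphere, split at $\alpha=q^{-1/2}$. The part $h^\sharp$ contributes at most $C\sqrt q\|E\|$.

For $h^\flat$, apply Lemma 2 to $F_i(w)=h_i^\flat w^\top Ew$ with $p=qn(\log n)^C$. The deviation is $\lesssim(\sqrt q+q\alpha)\|E\|$. A union bound over $h$ and $E$ completes the proof. ∎

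Let $\sigma_i^2=\mathrm{Var}\,t_i^\ell$ and $s^2=\operatorname{tr}C^{\ell-1}/n$. Apply Lemma 3 to the matrices $C^{\ell-1}$ at the points of $\Theta_1$, and then use Lemma 1. With overwhelming probability, every network satisfying (3) obeys

$$|\sigma^2-s^2\mathbf 1|\lesssim1. \tag{6}$$

The next lemma is where the energy term arises.

**Lemma 4.** *Let $U$ be regular, with energy $e$ and $s^2=\mathbb E|U|^2/n$. Let $Z$ be a random variable on the same space with $\mathbb EZ=0$ and $\mathbb EZ^2\le1$. Suppose the derivatives of $\psi$ of orders $1,\dots,5$ are bounded by one, and $\mathbb E\psi'(s\xi)=0$. For $\beta\in\mathbb R^n$, put $F(w)=\mathbb E[\psi((w+\beta)\cdot U)Z]$. Then*

$$\|\nabla^2F\|\le C,\qquad \mathbb E_w|\nabla F|^2\le C(n^{-1/2}+|\beta|^2),$$

$$\Big|\mathbb E_wF-\frac{\mathbb E\psi''(s\xi)}{2\sqrt n}\,\mathbb E[eZ]\Big|\le C(n^{-1}+|\beta|^2).$$

*Proof.* For a unit vector $h$, we have $|h^\top\nabla^2F\,h|\le\mathbb E[(h\cdot U)^2|Z|]\le C$.

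For the mean, let $\Psi(\kappa,y)=\mathbb E\psi(y+\sqrt\kappa\,\xi)$. Since $\partial_\kappa\Psi=\frac12\partial_y^2\Psi$, its second derivatives are bounded on $\kappa\ge0$. Now

$$\mathbb E_wF=\mathbb E\big[Z\,\Psi(s^2+e/\sqrt n,\ \beta\cdot U)\big].$$

Expand at $(s^2,0)$. The constant term drops out because $\mathbb EZ=0$, and $\partial_y\Psi(s^2,0)=0$ by assumption. The remainder is at most $C(e^2/n+(\beta\cdot U)^2)$, whose $L^2$ norm has the stated size.

For the gradient, the Hessian bound lets us assume $\beta=0$. With $(U',Z')$ an independent copy of $(U,Z)$,

$$\mathbb E_w|\nabla F|^2=\mathbb E\big[ZZ'\,(U\cdot U')\,k(\Sigma)\big].$$

Here $\Sigma$ is the Gram matrix of $(U,U')$ divided by $n$, and $k(\Sigma)=\mathbb E[\psi'(X_1)\psi'(X_2)]$ for $X\sim\mathcal N(0,\Sigma)$.

Gaussian integration by parts shows that $k$ has bounded second derivatives along segments of positive semidefinite matrices. At $s^2I$, both $k$ and its derivatives in $\Sigma_{11}$ and $\Sigma_{22}$ vanish, since each contains a factor $\mathbb E\psi'(s\xi)$. Therefore

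$$k(\Sigma)=(\mathbb E\psi''(s\xi))^2\,\frac{U\cdot U'}{n}+O(\|\Sigma-s^2I\|^2).$$

The first term contributes at most $\|\mathbb E[ZUU^\top]\|_F^2/n$. This is $O(1/n)$, because $|\mathbb E[Z\,U^\top AU]|\le C\|A\|_F$ for every $A$. Regularity also gives $U\cdot U'=O(\sqrt n)$ and $\Sigma-s^2I=O(n^{-1/2})$ in every $L^p$. By Cauchy–Schwarz, the remainder contributes $O(n^{-1/2})$. ∎

### A.3 Single Neurons

**Lemma 5.** *Suppose (3) holds and the influence is at most $\eta$. Let $t=t_i^\ell$. Let $Z$ be $t$, or $e^{\ell-1}$, or $\sum_{j\ne i}h_jP_j(t_j^\ell)$ with $|h|\le1$ and $|P_j'|,|P_j''|\le1$. For every $C^1$ function $\psi$ with polynomially bounded derivative,*

$$\big|\mathrm{Cov}(\psi(t),Z)-\mathbb E\psi'(t)\,\mathrm{Cov}(t,Z)\big|\le C\eta\,\|\psi'(t)\|_2. \tag{7}$$

*The same holds for $t=Z=f-\mathbb Ef$. Moreover, if $\psi$ is $C^2$ and $|\psi''(y)|\le(1+|y|)^2$, then*

$$|\mathbb E\psi(t_i^\ell)-\mathbb E\psi(\sigma_i\xi)|\le C\eta. \tag{8}$$

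*Proof.* The Gaussian covariance identity states that $\mathrm{Cov}(X,Z)=\mathbb E[\nabla X(\omega)\cdot\nabla Z(\omega')]$, with $\omega'$ as in Definition 1 (see Nourdin and Peccati, 2012). Put $\Gamma=\nabla t(\omega)\cdot\nabla Z(\omega')$. The left side of (7) is then $|\mathrm{Cov}(\psi'(t),\Gamma)|$. Since $t$ is independent of $\rho$, the Poincaré inequality conditional on $\rho$ bounds this by

$$\|\psi'(t)\|_2\,\Big\||\nabla^2t(\omega)\nabla Z(\omega')|+|\nabla^2Z(\omega')\nabla t(\omega)|\Big\|_2 .$$

The chain rule gives

$$\nabla^2t=\sum_{1\le k<\ell}\sum_j\frac{\partial y_i^\ell}{\partial z_j^k}\,g_k''(y_j^k)\,\nabla y_j^k(\nabla y_j^k)^\top .$$

Each Jacobian $\nabla y^k$ has bounded operator norm, so $\|\nabla^2t\|\le CI_1$. This settles the case $Z=t$, including $t=f-\mathbb Ef$.

For $\ell=1$ and $Z=e^0$, we have $\nabla^2t=0$ and $\|\nabla^2Z\|\le Cn^{-1/2}\le C\eta$.

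In the remaining cases, the chain rule gives $\nabla^2Z=\sum_{k\le\ell}\sum_j\kappa_j^k\,\nabla y_j^k(\nabla y_j^k)^\top$ with $\kappa_i^\ell=0$. Both $|\kappa^k|$ and $|\nabla Z|$ are at most $K=C(1+|u^{\ell-1}|/\sqrt n)$. The expression inside the last norm is therefore at most $CK(\omega')(I_1+I_2)$. Since $\|K\|_4\le C$, this proves (7).

For (8), differentiate $\mathbb E\psi(\sqrt\lambda\,t+\sqrt{1-\lambda}\,\sigma_i\xi)$ in $\lambda$. The derivative is $\mathbb E[t\psi']/(2\sqrt\lambda)-\sigma_i^2\mathbb E\psi''/2$. This is $O(\eta)$ by (7) with $Z=t$, applied conditionally on $\xi$. ∎

### A.4 One Layer

Fix $\ell$. Write $t,T,\mu,g$ for the quantities of layer $\ell$, and $u,e$ for those of layer $\ell-1$. Put

$$\varphi_i(y)=g(\mu_i+y)-g(\mu_i),\qquad B_P=\big(\operatorname{diag}a(P),\ c(P)/\sqrt n\big),\qquad \varepsilon=\eta^{1/4}.$$

All coefficients are evaluated at the true variances $\sigma_i^2$.

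**Proposition 1.** *With overwhelming probability, for every network in Theorem 1 and all $P,Q\in\{\varphi,\varphi^2\}$,*

$$\big|(\mathbb EP_i(t_i)-\mathbb EP_i(\sigma_i\xi))_i\big|\lesssim\varepsilon, \tag{9}$$

$$\big\|\mathrm{Cov}(P(t),Q(t))-B_PTB_Q^\top-\operatorname{diag}N(P,Q)\big\|\lesssim\varepsilon. \tag{10}$$

*Proof.* Multiply $\varphi_i^2$ by a smooth cutoff that equals one for $|y|\le\log n$ and zero for $|y|\ge2\log n$. The variables $t_i$ and $\sigma_i\xi$ are uniformly sub-Gaussian, so the effect on (9) and (10) is smaller than any power of $1/n$. After this change, every derivative of $P_i(y)$ in $(\mu_i,y)$ of fixed positive order is $\lesssim1$. Define $r^P$ by (1).

*Claim.* Let $J\subseteq[n]$, and let $h$ be supported on $J$ with $|h|\le1$. Let $Z=e$, or $Z=\sum_{j\notin J}h_j'Q_j(t_j)$ with $|h'|\le1$ and $Q\in\{\mathrm{id},\varphi,\varphi^2\}$. Then

$$|\mathrm{Cov}(h\cdot r^P,Z)|\lesssim\varepsilon. \tag{11}$$

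To prove it, set $q=\lceil\eta^{-1/2}\rceil$ and split $h$ at $\alpha=\eta^{3/4}$.

*Step 1: large entries.* By (7) and (8), $|\mathrm{Cov}(P_i(t_i)-a(P_i)t_i,Z)|\lesssim\eta$ for each $i\in J$. The energy term of $r_i^P$ adds $\lesssim n^{-1/2}\le\eta$. So $h^\sharp$ contributes $\lesssim\eta/\alpha=\varepsilon$. In Steps 2 and 3 we may assume $h=h^\flat$.

*Step 2: passing to the net.* Choose $\tilde\theta\in\Theta_q$ as in Lemma 1, and mark its quantities with tildes. Define

$$\psi_i(y)=\tilde P_i(y)-y\,\mathbb E\tilde P_i'(\tilde s\xi),\qquad \tilde r_i=\psi_i(\tilde t_i)-\frac{\mathbb E\psi_i''(\tilde s\xi)}{2\sqrt n}\,\tilde e .$$

The coefficients $a$ and $c$ are now evaluated at $(\tilde\mu_i,\tilde s^2)$ instead of $(\mu_i,\sigma_i^2)$. By (6) and Lemma 1, each coefficient vector moves by $\lesssim1$ in Euclidean norm. After entrywise multiplication by $h$, it moves by $\lesssim\alpha$.

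All other changes are $\lesssim q^{-1/2}$ in $L^2$ by Lemma 1, and the variables involved have variance $\lesssim1$ by (5). Hence

$$|\mathrm{Cov}(h\cdot r^P,Z)-\mathrm{Cov}(h\cdot\tilde r,\tilde Z)|\lesssim\alpha+q^{-1/2}.$$

At a further cost $\lesssim1/n$, take $h$ and $h'$ from fixed $1/n$-nets of their ranges.

*Step 3: small entries.* Fix $(\tilde\theta,J,h,h')$. Condition on the earlier initial matrices and on the rows of $W_0^\ell$ outside $J$. We need only consider the case where all of these have operator norm at most $3$.

Then $\tilde u$ is regular, and $\tilde Z$ is a fixed function of the input with variance $\lesssim1$. The rows in $J$ are still independent Gaussians. Apply Lemma 4 to each of them, with $\tilde Z$ centered and $\beta$ the corresponding row $\tilde\Delta_i$. The energy terms cancel, so the conditional mean of $\mathrm{Cov}(h\cdot\tilde r,\tilde Z)$ has magnitude

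$$\lesssim\sum_i|h_i|\big(n^{-1}+|\tilde\Delta_i|^2\big)\le n^{-1/2}+\alpha R^2 .$$

By Lemma 2 with $p=qn(\log n)^C$, the deviation from this mean is

$$\lesssim\sqrt q\,(n^{-1/4}+\alpha)+q\alpha,$$

except with probability $e^{-p}$. The logarithm of the number of tuples $(\tilde\theta,J,h,h')$ is $\lesssim qn$, so a union bound applies when $C$ is large. Since $\eta\ge n^{-1/2}$, every error above is $\lesssim\varepsilon$. This proves (11).

*Step 4: covariances.* If $J$ is a uniformly random subset of $[n]$, then for any matrix $A$,

$$\sum_{i\ne j}h_iA_{ij}h_j'=4\,\mathbb E_J\sum_{i\in J,\,j\notin J}h_iA_{ij}h_j' .$$

Up to an additive constant, $\sum_{j\notin J}h_j'r_j^Q$ is a combination of three variables allowed in the claim, with coefficients $\lesssim1$. So (11) bounds the off-diagonal parts of $\mathrm{Cov}(r^P,r^Q)$ and $\mathrm{Cov}(r^P,t)$ in operator norm. It also bounds $|\mathrm{Cov}(r^P,e)|$.

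By (8), the diagonal entries of these two matrices are within $\lesssim\eta$ of $N(P_i,Q_i)$ and $0$, respectively. Substituting $P(t)-\mathbb EP(t)=B_P(t,e)+r^P$ gives (10).

*Step 5: means.* Test (9) against a unit vector $h$. The part $h^\sharp$ contributes $\lesssim\eta/\alpha$ by (8). For $h^\flat$, pass to $\tilde\theta$. This costs $\lesssim q^{-1/2}$, using Lemma 1 and $|\sigma^2-\tilde\sigma^2|\le\|T-\tilde T\|_F$.

Let $Z$ be an independent fair sign. Set $U=\tilde u$ if $Z=1$. Otherwise let $U$ be a centered Gaussian with the covariance of $\tilde u$. Then $U$ is regular, its energy is uncorrelated with $Z$, and

$$\mathbb E\tilde P_i(\tilde t_i)-\mathbb E\tilde P_i(\tilde\sigma_i\xi)=2\,\mathbb E\big[\psi_i((w_i+\tilde\Delta_i)\cdot U)\,Z\big],$$

where $w_i$ is row $i$ of $W_0^\ell$. The argument of Step 3 with $J=[n]$ gives (9). ∎

### A.5 Proof of Theorem 1

All coefficients in $B$ and $D$ are bounded Lipschitz functions of $(\mu_i,\sigma_i^2)$ on $\mathbb R\times[0,C]$, and $M_i$ is Lipschitz there. This follows from the derivative bounds on $g$ and the identity $\partial_{\sigma^2}\mathbb EP(\sigma\xi)=\frac12\mathbb EP''(\sigma\xi)$. We use two consequences.

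- $\|B\|$ and $\|D\|$ are bounded. By induction, so are all $\hat S^\ell$, including at net points.
- For bounded $\|T\|$, the maps $M$ and $\mathcal A$ are $C$-Lipschitz, with Euclidean norms on vectors and Frobenius norms on matrices.

Put $\delta=\sqrt\varepsilon=\eta^{1/8}$. We prove the following by induction on $\ell$:

1. $|\hat m^\ell-m^\ell|\lesssim\delta$.
2. $\hat S^\ell-S^\ell=E_1+E_2$, with $E_1,E_2$ symmetric, $\|E_1\|\lesssim\varepsilon$ and $\|E_2\|_F\lesssim\delta$.
3. $|\operatorname{diag}(\hat C^\ell-C^\ell)|\lesssim\delta$.

At $\ell=0$ the errors are zero. Assume the statements through layer $\ell-1$. Then $|\hat\mu-\mu|\lesssim\delta$.

*Variances.* Let $E=\hat C^{\ell-1}-C^{\ell-1}$ and $q=\lceil1/\varepsilon\rceil$. Choose $\tilde\theta\in\Theta_q$ within distance $C\delta$, and let $\tilde E$ be the corresponding error for the network $\tilde\theta$.

We first check that $\|E-\tilde E\|_F\lesssim\delta$. Lemma 1 handles the true moments. For the propagated moments, induct over the earlier layers using the Lipschitz property and

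$$\hat\mu^k=\mu^k+W^k(\hat m^{k-1}-m^{k-1}).$$

In the difference between the two networks, the change in $W^k$ multiplies $\hat m^{k-1}-m^{k-1}$, which has norm $\lesssim1$ by statement 1.

Next, clip the eigenvalues of $\tilde E$ at the deterministic bound on $\|E_1\|$ from statement 2, and call the result $E^\circ$. Clipping is the Frobenius projection onto an operator-norm ball. Together with statement 3, this gives

$$\|E^\circ\|\lesssim\varepsilon,\qquad\|E-E^\circ\|_F\lesssim\delta,\qquad|\operatorname{tr}E^\circ|\lesssim\delta\sqrt n .$$

As $\tilde\theta$ ranges over $\Theta_q$, the matrices $E^\circ$ form a family independent of $W_0^\ell$. Lemma 3 therefore gives

$$|\hat\sigma^2-\sigma^2|=\big|\operatorname{diag}\big(W^\ell E(W^\ell)^\top\big)\big|\lesssim\delta+\sqrt q\,\varepsilon\lesssim\delta .$$

*Statement 1.* This follows from (9) and the Lipschitz property of $M$.

*Statement 2.* Evaluate $G$ and $H$ at the true $(\mu,\sigma^2)$. Up to additive constants, $G_i=\varphi_i$ and $H_i=\varphi_i^2-2\kappa_i\varphi_i$, where $\kappa_i=\mathbb E\varphi_i(\sigma_i\xi)$ is bounded. By bilinearity, (10) holds for $G$ and $H$.

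Up to a constant, $\mathbf 1\cdot H(t)/\sqrt n$ differs from $e^\ell$ by $2(m^\ell-M)\cdot u^\ell/\sqrt n$, which has $L^2$ norm $\lesssim\varepsilon$. Hence $\|\mathcal A(\mu,\sigma^2,T)-S^\ell\|\lesssim\varepsilon$. Now write

$$\hat S^\ell-S^\ell=\big[\mathcal A(\hat\mu,\hat\sigma^2,\hat T)-\mathcal A(\mu,\sigma^2,\hat T)\big]+B(\hat T-T)B^\top+\big[\mathcal A(\mu,\sigma^2,T)-S^\ell\big].$$

The first term is $\lesssim\delta$ in Frobenius norm. The second inherits the decomposition from layer $\ell-1$. The third is $\lesssim\varepsilon$ in operator norm.

*Statement 3.* By (2),

$$\hat C_{ii}^\ell=\mathrm{Var}\,g(\hat\mu_i+\hat\sigma_i\xi)+O\big(|\hat T_{i,n+1}|/\sqrt n+1/n\big).$$

The error terms form a vector of norm $O(n^{-1/2})$. Replacing $(\hat\mu,\hat\sigma^2)$ by $(\mu,\sigma^2)$ costs $\lesssim\delta$. By (9) for $\varphi$ and $\varphi^2$, the result is within $\lesssim\varepsilon$ of $\operatorname{diag}C^\ell$. This completes the induction.

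*The output law.* Put $t=f-\mathbb Ef$ and $\sigma_f^2=\mathrm{Var}f\le C$. Stein's bound (Nourdin and Peccati, 2012) states that

$$d_{TV}\big(\mathrm{Law}(t),\mathcal N(0,\sigma_f^2)\big)\le\frac{2}{\sigma_f^2}\sup_{\psi\in C^1,\ |\psi'|\le1}\big|\mathbb E[t\psi(t)]-\sigma_f^2\,\mathbb E\psi'(t)\big| .$$

By (7), this is at most $C\eta/\sigma_f^2$. Changing the mean and variance of this Gaussian by $\lesssim\delta$ costs $\lesssim\delta/\sigma_f^2$ in total variation. ∎

## B INFLUENCE AFTER TRAINING, PROOF

In this appendix, Lipschitz constants refer to the Euclidean distance between initializations, and $\Pr$ is their Gaussian law.

**Lemma 6.** *Let $\Omega$ be a Borel set of initializations. Let $X_1,\dots,X_m$ be $\Lambda$-Lipschitz on $\Omega$, where $n/2\le m\le n$, and suppose $\sum_jX_j^2\le\Lambda^2$ there. Suppose they have the same distribution on $\Omega$. Then*

$$\Pr\Big(\Omega\cap\big\{\max_j|X_j|>\Lambda(2+\log n)/\sqrt n\big\}\Big)\le2n\,e^{-(\log n)^2/8}.$$

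*Proof.* Let $\Omega_-$ be the part of $\Omega$ where $|X_1|\le2\Lambda/\sqrt n$. Let $\Omega_+$ be the part where $|X_1|$ exceeds the stated threshold. At any point, at most $n/4$ of the $|X_j|$ exceed $2\Lambda/\sqrt n$. Thus $\Pr(\Omega_-)\ge\Pr(\Omega)/2\ge\Pr(\Omega_+)/2$.

Any two sets at distance $d$ satisfy $\Pr(\Omega_-)\Pr(\Omega_+)\le e^{-nd^2/4}$ (Maurey, 1991). Here $d\ge\log n/\sqrt n$, so $\Pr(\Omega_+)^2\le2e^{-(\log n)^2/4}$. Take a union bound over $j$. ∎

*Proof of Theorem 2.* Start on the event that $\|W_0^\ell\|\le3$ for all $\ell$ and $|v_0|\le3$. With $\odot$ the entrywise product,

$$\nabla_{W^k}\frac f{\sqrt n}=\Big(g_k'(y^k)\odot\frac{\partial f}{\partial z^k}\Big)\frac{(z^{k-1})^\top}{\sqrt n},\qquad\nabla_v\frac f{\sqrt n}=\frac{z^L}{\sqrt n}. \tag{12}$$

While the current weights have bounded operator norm, these gradients have rank at most one and bounded norm, and $f(x_j)/\sqrt n$ is bounded. Each update therefore has bounded nuclear norm. So (3) holds throughout training, with a larger constant $R$.

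Call a set of initializations *good* if it lies in this event, has overwhelming probability, and is invariant under permutations of the neurons within each hidden layer. Training commutes with these permutations. We show by induction over the steps that the current parameters are Lipschitz on a good set, with constant $\lesssim1$.

Suppose this holds at the present step. Fix an input with $|x|\le C\sqrt n$. Then $y^k/\sqrt n$, $z^k/\sqrt n$ and $f/\sqrt n$ have Lipschitz constants $\lesssim1$. Fix a neuron $(\ell,i)$, possibly the output, and put $p^k=\partial y_i^\ell/\partial z^k$.

We claim that, on a smaller good set, each $p^k$ has Lipschitz constant $\lesssim1$, and that its entries are $\lesssim n^{-1/2}$ for $k\ge1$. We argue downward in $k$.

The vector $p^{\ell-1}$ is a row of the weights, so it is Lipschitz. Suppose $p^k$ is Lipschitz and $k\ge1$. It has bounded norm, and permuting layer $k$ shows that its entries are identically distributed. Lemma 6 gives the entry bound. Imposing this bound for all $i$ keeps the set good.

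Next, $p^{k-1}=(W^k)^\top(g_k'(y^k)\odot p^k)$. For two initializations in the good set,

$$|p^{k-1}-\tilde p^{k-1}|\le C\Big(\|W^k-\tilde W^k\|+|p^k-\tilde p^k|+\max_j|p_j^k|\;|y^k-\tilde y^k|\Big).$$

In the last term, the factors $n^{-1/2}$ and $\sqrt n$ cancel. This proves the claim.

Apply the claim to all of the at most $n^R$ training inputs. By (12), the update (4) has Lipschitz constant $\lesssim1$ on a good set. This completes the induction over the steps.

For the trained network, apply the claim to two fixed inputs $x,x'$ of norm at most $C\sqrt n$. It gives $I_1\lesssim n^{-1/2}$. It also shows that

$$X_j=\frac{\partial y_i^\ell}{\partial z^0}(x)\cdot C^0\,\frac{\partial y_j^k}{\partial z^0}(x')$$

has Lipschitz constant $\lesssim1$. The bounded Jacobian norms give $\sum_jX_j^2\le C$. Permute layer $k$, keeping $i$ fixed and omitting $j=i$ when $k=\ell$. Lemma 6 then gives $I_2\lesssim n^{-1/2}$ with overwhelming probability.

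The failure probabilities are uniform in $x,x'$, and the random inputs have norm at most $C\sqrt n$ except with exponentially small probability. By Fubini's theorem and Markov's inequality, with overwhelming probability the bounds fail only on a set of input pairs of measure at most $n^{-2}$. Since $I_1+I_2\le C$ everywhere, the influence is $\lesssim n^{-1/2}$. Theorem 1 completes the proof. ∎

## C ERROR OF THE GAUSSIAN APPROXIMATION, PROOF

*Proof of Theorem 3.* At $x_1=0$ we have $z^1=0$ and $z^2=g_2(0)\mathbf 1$. By (12), only the readout changes:

$$v=v_0+(\gamma+o(1))\,\mathbf 1/\sqrt n .$$

So $v$ is independent of $W^1$ and $W^2$, with $|v|^2\to1+\gamma^2$ and $\mathbf 1\cdot v/\sqrt n\to\gamma$. All limits are in probability.

Run Algorithm 1. In the first layer, $\hat\mu=0$, $\hat T=\operatorname{diag}(W^1(W^1)^\top,2)$, and $\hat\sigma_i^2\to1$ uniformly in $i$. By oddness, $M$, $c(G)$, $a(H)$ and $N(G,H)$ vanish. With $a_1=\mathbb Eg_1'(\xi)$, we obtain, in operator norm,

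$$\hat S^1=\operatorname{diag}\big(a_1^2W^1(W^1)^\top+(s^2-a_1^2)I,\ \nu_*\big)+o(1). \tag{13}$$

The matrix $W^2$ is independent of $(\hat S^1,v)$. Concentration of Gaussian quadratic forms gives $\hat\sigma_i^2\to s^2$ uniformly in the second layer, and

$$v^\top W^2\hat C^1(W^2)^\top v\to(1+\gamma^2)s^2 .$$

Put $a_2=\mathbb Eg_2'(s\xi)$ and $c_2=\frac12\mathbb Eg_2''(s\xi)$. By (2),

$$v^\top\hat C^2v\to(1+\gamma^2)a_2^2s^2+\gamma^2c_2^2\nu_*+(1+\gamma^2)\big(\mathrm{Var}\,g_2(s\xi)-a_2^2s^2\big)=V(\nu_*).$$

By Theorem 2, the true variance has the same limit.

Gaussian covariance propagation computes $m^1=0$ and $C^1$ exactly. It then returns the exact variance of $v\cdot g_2(W^2\hat z)$ for $\hat z\sim\mathcal N(0,C^1)$. Condition on $W^1$ and apply Theorem 2 to this one-layer network, with no training steps. Its operator-norm bound covers the readout $v$.

The calculation above then applies with $\nu_*$ replaced by the limit of $2\|C^1\|_F^2/n$. The normalized traces of $W^1(W^1)^\top$ and of its square tend to $1$ and $2$. By (13) and $\|C^1-\hat C^1\|\to0$, that limit is $2s^4+2a_1^4=\nu_G$.

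Variance propagation returns $\sum_iv_i^2\,\mathrm{Var}\,g_2(\hat\sigma_i\xi)$, where again $\hat\sigma_i^2\to s^2$ uniformly. Its limit is $V(0)$. ∎

*Proof of Corollary 3.1.* Take $g_2=\cos$ and $\tau=1$. Let $g_1$ be odd, smooth and compactly supported in $\{|y|\ge A\}$, normalized so that $s=1$. Then $|a_1|=|\mathbb E\xi g_1(\xi)|\le1$, so $\nu_G\le4$. By Cauchy–Schwarz,

$$\nu_*\ge\mathbb Eg_1(\xi)^4-1\ge\frac1{\mathbb P(|\xi|\ge A)}-1 .$$

The function $V$ has positive slope and does not depend on $A$. Hence $V(\nu_*)/V(\nu_G)\to\infty$ as $A\to\infty$.

For $g_1=\tanh$, put $\kappa=s^2\in(0,1)$, so that $a_1=1-\kappa$. Bessel's inequality and $0\le H\le1$ give $\frac12(\mathbb EH'')^2\le\mathrm{Var}H\le\kappa(1-\kappa)$. Therefore

$$\tfrac12(\nu_G-\nu_*)\ge(1-\kappa)^4-\kappa(1-2\kappa).$$

The right side is positive for $\kappa\ge1/2$. It is also positive for $\kappa\le1/4$, since $(3/4)^4>1/8$. In between,

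$$(1-\kappa)^4=(\kappa^2+1-2\kappa)^2\ge4\kappa^2(1-2\kappa)>\kappa(1-2\kappa).$$

Finally, $\tanh''$ is odd and negative on $(0,\infty)$, so $\mathbb E\tanh''(b+s\xi)\ne0$ for $b\ne0$. Since also $\gamma\ne0$, the function $V$ is strictly increasing, and $V(\nu_G)>V(\nu_*)$. ∎
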